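\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs,cite,hyperref}
\usepackage[margin=2cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\T}{\mathcal T}
\newcommand{\G}{\mathcal G}
\newcommand{\Wass}{\mathcal W_1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\e}{\mathrm e}

\title{\bf Projective representation for opinion games with state-dependent payoffs, and segregation criteria for the quadratic model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In the kinetic opinion game of Albi, Piu and Reynolds, the strategy marginal is transported by a projective map when the payoffs are constant. We extend this representation to all Lipschitz state-dependent payoffs, for any number of strategies and any ratio of the time scales. The variance of the opinion noise is assumed Lipschitz and vanishing exactly at the extreme opinions. The cumulative gains become random, and a deterministic representation holds for all initial data if and only if the relative payoffs do not depend on the agent's own opinion. We then study the nonlinear two-strategy model with quadratic payoffs and a non-atomic conviction distribution. Almost every agent converges to a pure strategy if the two quadratic costs have equal weights and one friction cost exceeds an explicit noise level. The same holds for all weights and frictions if the initial datum is symmetric and the noise coefficient is even and unimodal. For any unequal weights, and suitable frictions and convictions, we construct stationary states with a positive fraction of mixed strategies.
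\end{abstract}

\section{Introduction}

Kinetic theory describes opinion formation as a balance between compromise and random self-thinking \cite{Toscani}, to which one may add the attraction exerted by a private conviction \cite{FJ}. Albi, Piu and Reynolds \cite{APR} recently made this balance adaptive. Each agent holds a mixed strategy, updated by a replicator rule, which determines the weight given to the opinions of others. The population is described by a nonlinear Vlasov--Fokker--Planck (VFP) equation.

Replicator equations for distributions of mixed strategies were studied by Lahkar and Seymour \cite{LS} and, in a kinetic setting, in \cite{PRS}. Following the approach of \cite{LS}, the main theorem of \cite[Theorem~3.5]{APR} writes the strategy marginal as the image of its initial value under a projective map, driven by a vector of cumulative gains. A complete analysis of the two-strategy model follows. Both results require a constant payoff matrix, so that opinions have no effect on strategies. For a quadratic state-dependent payoff, \cite{APR} describes candidate stationary states and observes numerically that the population segregates into pure strategies, without proving convergence.

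Games coupled to a spatial variable were analyzed in \cite{AFMS}, and well-posedness and mean-field limits with noise were obtained in \cite{BM,DM}. The behavior of a single Markov process near an invariant boundary is the subject of stochastic persistence theory, which is based on invasion rates \cite{Benaim,BL,BS,HN}. Persistence for a different McKean--Vlasov replicator model is studied in \cite{VTQMR}. To our knowledge, none of these works determines the long-time behavior of the VFP equation with state-dependent payoffs. The difficulty is that the invasion rates depend on the unknown solution, and could change sign infinitely often.

We first remove the restriction to constant payoffs. For all Lipschitz payoffs, and under the noise assumption (A2) below, the solution is unique and each strategy is the projective image of its initial value under random cumulative gains (Theorem~\ref{thm:rep}). This construction uses the standard fixed-point method for nonlinear diffusions \cite{Sznitman}. The same theorem identifies the exact range of validity of the deterministic representation: it holds for all data precisely when the relative payoffs are independent of the agent's own opinion. For all Lipschitz payoffs, provided the population is not entirely compromising, a closed deterministic equation gives the cumulative gains up to an error $\mathcal O(\sqrt{\tau_v/\tau_\sigma})$ on bounded intervals of the strategy time scale. Here $\tau_v\le\tau_\sigma$ are the time scales of opinions and strategies (Proposition~\ref{prop:fast}).

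Our main long-time result is the convergence of this random projective flow for the quadratic payoffs of \cite{APR}. These have weights $a,b>0$ and friction costs $c_{CS},c_{SC}\ge0$. Assume that the conviction distribution has no atoms. Theorem~\ref{thm:seg} shows that almost every agent converges to a pure strategy, at any ratio of the time scales, in two cases. In the first, $a=b$ and $c_{SC}/b$ exceeds the largest variance of an equilibrium opinion profile, while the initial datum is otherwise arbitrary. In the second, the weights and frictions are arbitrary, the datum is symmetric, and the noise coefficient is even and unimodal. The full distribution converges to a segregated stationary state, except possibly in the first case when no stubborn agents survive. The equality $a=b$ cannot be dropped from the first case: for every $a\ne b$, suitable frictions and convictions admit a stationary state with mixed strategies (Proposition~\ref{prop:mixed}).

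The proof has three parts. An ergodic argument shows that mixed strategies are rare on time average. A comparison argument shows that noise spreads out the cumulative gains, which prevents a macroscopic group from switching at once. Finally, we use these facts to exclude repeated sign changes of the collective part of the gain, unless it is negligible on time average. We take the VFP equation as our starting point and do not address its derivation from binary interactions.

Section~\ref{sec:model} recalls the model and collects estimates for individual opinions. Section~\ref{sec:rep} contains the representation. Section~\ref{sec:two} treats two strategies with general payoffs, Section~\ref{sec:quad} the quadratic model, and Section~\ref{sec:concl} the remaining questions.

\section{Kinetic model and individual opinion dynamics}\label{sec:model}

Let $I=[-1,1]$. An agent has state $\omega=(v,\sigma,u)\in\Omega:=I\times\Delta_{K-1}\times I$, consisting of an opinion, a mixed strategy in the probability simplex of $\mathbb R^K$, and a conviction. Its compromise propensity is $\Theta(\sigma)=\theta^\top\sigma$, with $\theta\in[0,1]^K$. Throughout the paper we assume:
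\begin{itemize}
\item[(A1)] the payoffs $J_{ij}(v,u,v_*,u_*)$ are Lipschitz on $I^4$;
\item[(A2)] $\nu>0$, $D^2$ is Lipschitz on $I$, $D>0$ on $(-1,1)$ and $D(\pm1)=0$.
\end{itemize}
Both coefficients used in \cite{APR}, $D=1-v^2$ and $D=\sqrt{1-v^2}$, satisfy (A2). We measure time in units of $\tau_v$ and absorb the factor $\tau_v/\tau_\sigma$ into $J$. All our hypotheses are invariant under multiplication of $J$ by a positive constant.

The relative gains are
\[
\G_i[f](v,u)=\sum_{j=1}^K\int_\Omega\sigma_{*,j}\,(J_{ij}-J_{Kj})(v,u,v_*,u_*)\,f(\mathrm d\omega_*),\qquad i=1,\dots,K,
\]
so that $\G_K=0$. With $m(t)=\int v\dd f_t$, the VFP equation is
\begin{equation}\label{eq:VFP}
\partial_tf=-\partial_v\bigl[(u+\Theta(\sigma)(m-u)-v)f\bigr]+\frac{\nu^2}2\partial_{vv}(D^2f)-\sum_{i}\partial_{\sigma_i}\Bigl[\sigma_i\Bigl(\G_i[f]-\sum_j\sigma_j\G_j[f]\Bigr)f\Bigr].
\end{equation}
A \emph{solution} is a weakly continuous curve of probability measures on $\Omega$ satisfying \eqref{eq:VFP} against all $C^2$ test functions, with no boundary terms. The conviction marginal $k$ is constant in time. We denote by $g_t$ the $(\sigma,u)$-marginal and by $\Wass$ the Wasserstein distance of order one.

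We use the \emph{superposition principle} \cite{Figalli,Trevisan}: a weakly continuous probability solution of a linear Fokker--Planck equation on $\mathbb R^n$, with bounded Borel coefficients, is the flow of marginals of a solution of the associated martingale problem.

\subsection{The opinion process}

Extend $D$ by zero outside $I$, and let $W$ be a Brownian motion. An \emph{opinion process with target $\lambda$} is a solution of
\[
\mathrm dV_t=(\lambda_t-V_t)\dd t+\nu D(V_t)\dd W_t,\qquad V_0\in I,
\]
where $\lambda$ is bounded and progressively measurable.

\begin{lemma}[Synchronous coupling]\label{lem:couple}
Let $V,V'$ have targets $\lambda,\lambda'$ and the same Brownian motion, and let $\phi(x)=x_+$ or $\phi(x)=|x|$. Then
\[
\mathrm d\phi(V-V')\le\bigl[\phi(\lambda-\lambda')-\phi(V-V')\bigr]\dd t+\mathrm dN,
\]
where $N$ is a martingale with $\mathrm d\langle N\rangle\le C\dd t$.
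\end{lemma}

\begin{proof}
We have $(D(v)-D(v'))^2\le|D(v)^2-D(v')^2|\le C|v-v'|$. The local time of $V-V'$ at zero therefore vanishes \cite[Chapter~IX, \S3]{RY}, and Tanaka's formula gives the claim.
\end{proof}

Comparison with the constant processes $\pm1$ shows that $V$ stays in $I$ when its target does. For every $t\ge0$ and every stopping time $\tau$ we also obtain
\begin{align}
\E|V_t-V_t'|&\le\e^{-t}\,\E|V_0-V_0'|+\int_0^t\e^{-(t-r)}\E|\lambda_r-\lambda_r'|\dd r,\label{eq:contr}\\
\E\int_0^\tau|V-V'|\dd r&\le\E|V_0-V_0'|+\E\int_0^\tau|\lambda-\lambda'|\dd r.\label{eq:contrint}
\end{align}
By \eqref{eq:contr}, a constant target $\lambda\in I$ has a unique invariant law $p_\lambda$, and $\Wass(p_\lambda,p_{\lambda'})\le|\lambda-\lambda'|$. Testing with $v$ and $v^2$ shows that $p_\lambda$ has mean $\lambda$ and variance
\begin{equation}\label{eq:var}
\varsigma(\lambda)=\frac{\nu^2}2\int_ID^2\dd p_\lambda\le\frac{\nu^2}2\|D\|_\infty^2.
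\end{equation}
The function $\varsigma$ is Lipschitz, with $\varsigma(\pm1)=0<\varsigma(0)$. For $|\lambda|<1$, the law $p_\lambda$ has the Gibbs density
\begin{equation}\label{eq:gibbs}
p_\lambda(v)=\frac{C(\lambda)}{D(v)^2}\exp\Bigl(\frac2{\nu^2}\int_0^v\frac{\lambda-z}{D(z)^2}\dd z\Bigr).
\end{equation}
Indeed, this function satisfies $\frac{\nu^2}2(D^2p_\lambda)'=(\lambda-v)p_\lambda$, and $D^2p_\lambda\to0$ at $\pm1$ because $D^2\le C(1-|v|)$. It is thus an integrable stationary solution, and is invariant by the superposition principle.

\begin{lemma}[Self-averaging]\label{lem:avg}
Let $V$ have a deterministic initial value and a deterministic target in $I$. Let $\gamma(t,v)$ be bounded by $L$ and $L$-Lipschitz in $v$, and set $Z_t=\int_0^t(\gamma(r,V_r)-\E\gamma(r,V_r))\dd r$. Then $\E Z_t^2\le4L^2t$. For every $\delta>0$,
\[
\Prob\bigl(|Z_t|>\delta t+R\text{ for some }t\ge0\bigr)\to0\qquad\text{as }R\to\infty,
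\]
at a rate depending only on $L$ and $\delta$. In particular, $Z_t/t\to0$ almost surely.
\end{lemma}

\begin{proof}
By the Markov property and \eqref{eq:contr}, the covariance of the integrand at times $r$ and $t$ is at most $2L^2\e^{-|t-r|}$. This gives the variance bound. By Chebyshev's inequality, the probability that $|Z_{n^2}|>(\delta n^2+R)/2$ for some $n$ is at most $\sum_n16L^2n^2(\delta n^2+R)^{-2}$, which tends to zero. On $[n^2,(n+1)^2]$ the process $Z$ varies by at most $2L(2n+1)$, and this is below $(\delta n^2+R)/2$ for all $n$ when $R$ is large.
\end{proof}

\begin{lemma}[Steering]\label{lem:steer}
Given $\eta,\varepsilon,T,A>0$, there is $\alpha>0$ with the following property. If $|\lambda|\le1-\eta$ on $[0,T]$ and $\xi:[0,T]\to I$ is $A$-Lipschitz, then, for every initial value,
\[
\Prob\Bigl(\int_0^T|V_t-\xi_t|\dd t\le\varepsilon\Bigr)\ge\alpha.
\]
\end{lemma}

\begin{proof}
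Set $h=\min\{\varepsilon/8,T/2\}$ and $\eta'=\min\{\eta/2,\eta h/4,\varepsilon/(4T)\}$. Let $\tau$ be the entrance time of $V$ into $[-1+\eta',1-\eta']$. Before $\tau$ the drift points inward and has size at least $\eta/2$. Optional stopping gives $\E[\tau\wedge T]\le2\eta'/\eta$, hence $\Prob(\tau\le h)\ge1/2$.

On this event, consider the path that joins $V_\tau$ linearly to $(1-\eta')\xi_{\tau+h}$ in time $h$ and then follows $(1-\eta')\xi$. In the tube of radius $\eta'/2$ around it, $D$ is bounded below. Up to the exit time, a Girsanov transformation with bounded kernel turns the deviation of $V$ from the path into a Brownian motion run for a bounded time. Hence $V$ stays in the tube until $T$ with a probability that is bounded below uniformly. In that case the integral is at most $4h+2\eta'T\le\varepsilon$.
\end{proof}

\section{Projective representation for state-dependent payoffs}\label{sec:rep}

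\subsection{Exact representation}

For $\T\in\mathbb R^K$ with $\T_K=0$, the projective map is
\[
\Phi_\T^i(\sigma)=\frac{\e^{\T_i}\sigma_i}{\sum_j\e^{\T_j}\sigma_j},\qquad\text{and satisfies}\qquad\partial_{\T_j}\Phi^i_\T=\Phi^i_\T(\delta_{ij}-\Phi^j_\T).
\]
It is therefore Lipschitz in $\T$, uniformly in $\sigma$. Moreover, if $\T_0=0$, then $\Phi_{\T_t}(\sigma_0)$ is the solution of the replicator equation with gains $\dot\T_t$ and initial value $\sigma_0$. Given $(V_0,\sigma_0,u)$ with law $f_0$, independent of $W$, we consider
\begin{equation}\label{eq:SDE}
\begin{cases}
\mathrm dV_t=\bigl(u+\Theta(\Phi_{\T_t}(\sigma_0))(m(t)-u)-V_t\bigr)\dd t+\nu D(V_t)\dd W_t,\\[1mm]
\dot\T_t=\G[f_t](V_t,u),\qquad\T_0=0,\\[1mm]
f_t=\operatorname{Law}\bigl(V_t,\Phi_{\T_t}(\sigma_0),u\bigr).
\end{cases}
\end{equation}

\begin{theorem}[Exact projective representation for general payoffs]\label{thm:rep}
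Assume \emph{(A1)--(A2)}. For every probability measure $f_0$ on $\Omega$, system \eqref{eq:SDE} has a unique global strong solution, and $f_t$ is the unique solution of \eqref{eq:VFP} with datum $f_0$. Moreover, the following are equivalent:
\begin{itemize}
\item[(a)] the relative payoffs $J_{ij}-J_{Kj}$ do not depend on $v$;
\item[(b)] for every $f_0$, the cumulative gain $\T_t$ is a deterministic function $\T(t,u)$ of time and conviction;
\item[(c)] for every $f_0$ and every $t$, the marginal $g_t$ is the push-forward of $g_0$ under some Borel map.
\end{itemize}
When they hold, one such map is $(\sigma,u)\mapsto(\Phi_{\T(t,u)}(\sigma),u)$.
\end{theorem}

\begin{proof}
\noindent\textit{Step 1: Construction.}
Replace $f$ in the first two equations of \eqref{eq:SDE}, including in $m$, by a prescribed continuous curve $\tilde f$. Extend the gains constantly in $v$ outside $I$. The coefficients are continuous with linear growth, so a weak solution exists. Lemma~\ref{lem:couple} and Gronwall's inequality give pathwise uniqueness. By the Yamada--Watanabe theorem \cite[Chapter~IX]{RY}, the solution is strong and unique in law. Its target lies in $I$, and so does $V$. For two prescribed curves the same estimates give
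\[
\E|V_t-V_t'|+\E|\T_t-\T_t'|\le C_T\int_0^t\Wass(\tilde f_r,\tilde f_r')\dd r,\qquad t\le T.
\]
By Picard iteration, the map $\tilde f\mapsto\operatorname{Law}(V,\Phi_\T(\sigma_0),u)$ has a unique fixed point on every $[0,T]$. It solves \eqref{eq:VFP} by It\^o's formula.

\medskip
\noindent\textit{Step 2: Uniqueness of the measure-valued solution.}
Let $f$ be any solution, and freeze it in the coefficients of \eqref{eq:VFP}. The superposition principle gives a continuous process $(V_t,\sigma_t,u)$ with marginals $f_t$. It remains in the closed set $\Omega$. Along each path, $\sigma_t$ solves the replicator equation with gains $\G[f_t](V_t,u)$, so $\sigma_t=\Phi_{\T_t}(\sigma_0)$. By uniqueness in law, $f$ is the fixed point of Step~1.

\medskip
\noindent\textit{Step 3: The deterministic case.}
The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) follow from \eqref{eq:SDE}. Suppose that (a) fails, so that $v\mapsto(J_{ij}-J_{Kj})(v,u,v_*,u_*)$ is nonconstant for some $i,j,u,v_*,u_*$. By continuity we may take $|u|<1$. Let $\sigma_0$ be an interior strategy and $\mathbf e_j$ the $j$-th vertex, and set
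\[
f_0=\varepsilon\,\delta_{(0,\sigma_0,u)}+(1-\varepsilon)\,\delta_{(v_*,\mathbf e_j,u_*)}.
\]
Choose $\varepsilon>0$ small, and then $t>0$ small. The continuous function $v\mapsto\int_0^t\G_i[f_r](v,u)\dd r$ is then nonconstant, and $\max_{[0,t]}|m|<1$. Apply Lemma~\ref{lem:steer}, with constant paths, to an agent of the first group. It shows that every value of this function belongs to the support of the law of $\T_{t,i}$. Since
\[
\log(\sigma_{t,i}/\sigma_{t,K})=\log(\sigma_{0,i}/\sigma_{0,K})+\T_{t,i},
\]
the support of $g_t$ is infinite. Any push-forward of $g_0$ is supported on at most two points, so (c) fails.
\end{proof}

\begin{remark}[Recovery of the constant-payoff theorem]
If the relative payoffs depend on neither $v$ nor $v_*$, the second equation of \eqref{eq:SDE} closes:
\[
\partial_t\T_i(t,u)=\sum_j\int(J_{ij}-J_{Kj})(u,u_*)\,\Phi^j_{\T(t,u_*)}(\sigma_*)\,g_0(\mathrm d\sigma_*,\mathrm du_*).
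\]
For constant $J$ its solution is independent of $u$. This is the ODE of \cite[Theorem~3.5]{APR}, and the formula for $g_t$ is that of \cite[Corollary~3.10]{APR}.
\end{remark}

\subsection{Deterministic closure for fast opinions}

For general payoffs, the formal expansion of \cite[Section~4.1]{APR} suggests the following equation for a deterministic gain $\bar\T(\tau,\sigma_0,u)$:
\begin{equation}\label{eq:closed}
\partial_\tau\bar\T=\int_I\G[\bar f](v,u)\,p_{\bar\lambda}(\mathrm dv),\qquad\bar\T(0,\cdot)=0.
\end{equation}
Here $\bar\sigma=\Phi_{\bar\T}(\sigma_0)$, and
\[
\bar m=\frac{\E[(1-\Theta(\bar\sigma))u]}{\E[1-\Theta(\bar\sigma)]},\qquad
\bar\lambda=u+\Theta(\bar\sigma)(\bar m-u),\qquad
\bar f=\E[p_{\bar\lambda}\otimes\delta_{\bar\sigma}\otimes\delta_u].
\]
We justify it by an averaging argument in the spirit of \cite{Khas}.

\begin{proposition}[Error of the deterministic representation]\label{prop:fast}
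Assume \emph{(A1)--(A2)} and $\int\Theta\dd f_0<1$. Then \eqref{eq:closed} has a unique global solution with values in the bounded Borel functions of $(\sigma_0,u)$. Let $\T$ be given by \eqref{eq:SDE} with payoffs $\epsilon_vJ$, where $\epsilon_v=\tau_v/\tau_\sigma\le1$. For every $\tau_0>0$ there is $C$, independent of $\epsilon_v$, such that
\[
\sup_{\tau\le\tau_0}\E\bigl|\T_{\tau/\epsilon_v}-\bar\T(\tau,\sigma_0,u)\bigr|\le C\sqrt{\epsilon_v}.
\]
\end{proposition}

\begin{proof}
We have $1-\Theta(\Phi_\T(\sigma))\ge\e^{-2|\T|}(1-\Theta(\sigma))$. The right-hand side of \eqref{eq:closed} is therefore Lipschitz on bounded sets for the supremum norm. It is also bounded, which proves the first assertion.

For $t\le\tau_0/\epsilon_v$, evaluate the barred quantities at $\tau=\epsilon_vt$. The time derivatives of $\bar m$ and $\bar\lambda$ are then $\mathcal O(\epsilon_v)$. Set $d(t)=\E|\T_t-\bar\T|$ and $A(t)=1+\int_0^td$. Since
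\[
\dot m=\E[(1-\Theta(\sigma_t))(u-m)]=-\E[1-\Theta(\bar\sigma)]\,(m-\bar m)+\mathcal O(d),
\]
we have $\int_0^t|m-\bar m|\le CA(t)$. Let $\bar V$ have target $\bar\lambda$ and start from $V_0$. By \eqref{eq:contrint}, $\int_0^t\E|V-\bar V|\le CA(t)$.

Condition on the initial state, and compare $\bar V$ on $[0,t]$ with the stationary process whose target is frozen at its value at time $t$. By \eqref{eq:contr}, the conditional law of $\bar V_t$ is within $2\e^{-t}+C\epsilon_v$ of $p_{\bar\lambda}$. Hence $\int_0^t\Wass(f,\bar f)\le CA(t)$. Now replace $\G[f](V,u)$ by $\G[\bar f](\bar V,u)$ in the integral defining $\T_t$, and apply Lemma~\ref{lem:avg} conditionally on the initial state. This gives $d(t)\le C\epsilon_v(A(t)+\sqrt t)$, and Gronwall's inequality concludes the proof.
\end{proof}

\section{Analysis of the two-strategy model}\label{sec:two}

From now on $K=2$ and $\theta=(1,0)$, so that $s=\sigma_1$ is the weight of compromise and $1-s$ that of stubbornness. Let $S(x)=1/(1+\e^{-x})$. Then $s_t=S(X_t)$, where $X_t=X_0+\T_{t,1}\in[-\infty,\infty]$, and \eqref{eq:SDE} becomes
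\begin{equation}\label{eq:agent}
\mathrm dV_t=\bigl(u+S(X_t)(m(t)-u)-V_t\bigr)\dd t+\nu D(V_t)\dd W_t,\qquad\dot X_t=\gamma(t,V_t,u),
\end{equation}
with $\gamma(t,\cdot)=\G_1[f_t]$. We extend $m$ and $\gamma$ constantly to $t\le0$. Since $\Wass(f_t,f_r)\le C|t-r|^{1/2}$, a single constant $L$ bounds $|\gamma|$, its Lipschitz constant in $(v,u)$ and its $\frac12$-H\"older constant in $t$.

We call \emph{environment} any pair $(m,\gamma)$ with these bounds and with $m:\mathbb R\to I$ continuous. In this section the environment is prescribed, and the agent has a fixed initial state.

\paragraph{Invasion rates.}
Let $V^1$ and $V^0$ be opinion processes with targets $m(t)$ and $u$, corresponding to $s=1$ and $s=0$. By \eqref{eq:contr}, the law of $V^1_t$ has a limit $q_t$ as the starting time tends to $-\infty$. We define
\[
\Lambda_1(t,u)=\int_I\gamma(t,v,u)\,q_t(\mathrm dv),\qquad\Lambda_0(t,u)=\int_I\gamma(t,v,u)\,p_u(\mathrm dv).
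\]
If $V^i$ starts from any point at time $r$, then \eqref{eq:contr} gives
\begin{equation}\label{eq:forget}
\int_r^\infty|\E\gamma(t,V_t^i,u)-\Lambda_i(t,u)|\dd t\le2L.
\end{equation}

\begin{lemma}[Retention and escape]\label{lem:escape}
Let $\delta,C_0>0$ and $t_0<t_1\le\infty$, and consider the condition
\begin{equation}\label{eq:rise}
\int_r^t\Lambda_1(r',u)\dd r'\ge\delta(t-r)-C_0\qquad\text{for all }t\in[r,t_1).
\end{equation}
\begin{itemize}
\item[(i)] Suppose that \eqref{eq:rise} holds for $r=t_0$. If $R\ge R_0(\varepsilon,\delta,C_0,L)$ and $X_{t_0}\ge2R$, then $X_t\ge R+\frac\delta2(t-t_0)$ on $[t_0,t_1)$ with probability at least $1-\varepsilon$.
\item[(ii)] Suppose that \eqref{eq:rise} holds for all $r\in[t_0,t_1)$, and $|u|\le1-\eta$. For every $R$, the expected time that $X$ spends in $[-R,R]$ during $[t_0,t_1)$ is at most $C(R,\eta,\delta,C_0,L)$. If $t_1=\infty$, then $X_t$ tends to $+\infty$ or to $-\infty$ almost surely.
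\item[(iii)] If $|u|<1$, $X_0$ is finite and $\liminf_{t\to\infty}\frac1t\int_0^t\Lambda_1(r,u)\dd r>0$, then $\Prob(X_t\to+\infty)>0$.
\end{itemize}
The same statements hold with $(X,\Lambda_1)$ replaced by $(-X,-\Lambda_0)$.
\end{lemma}

\begin{proof}
(i) Take $t_0=0$ and $V^1_0=V_0$. Let $\tau$ be the first time at which $X_t\le R+\delta t/2$. Before $\tau$, the targets of $V$ and $V^1$ differ by at most $2\e^{-R-\delta t/2}$. By \eqref{eq:contrint}, $\E\int_0^\tau|V-V^1|\le4\e^{-R}/\delta$.

Let $Z$ be the fluctuation of Lemma~\ref{lem:avg} for $V^1$. For large $R$, with probability at least $1-\varepsilon$, we have both $L\int_0^\tau|V-V^1|\le1$ and $|Z_t|\le(\delta t+R)/2$ for all $t$. On this event, \eqref{eq:forget} and \eqref{eq:rise} give, for $t\le\tau$ and $t<t_1$,
\[
X_t\ge\tfrac32R+\tfrac\delta2t-C_0-2L-1>R+\tfrac\delta2t.
\]
Hence $\tau\ge t_1$.

(ii) Fix $T$. There is a path $\xi$ on $[r,r+T]$, with Lipschitz constant depending only on $L$ and $T$, such that
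\[
\int_r^{r+T}\gamma(t,\xi_t,u)\dd t\ge\int_r^{r+T}\max_v\gamma(t,v,u)\dd t-1.
\]
To obtain it, hold a maximizer on each interval of a fine grid and join these values over short intervals. If $|X_r|\le R$, then $|X|\le R+LT$ on $[r,r+T]$, and the target has modulus at most $1-\eta S(-R-LT)$. Lemma~\ref{lem:steer} gives $\alpha=\alpha(R,\eta,T,L)>0$ such that, from any such state,
\begin{equation}\label{eq:push}
\Prob\Bigl(X_{r+T}\ge X_r+\int_r^{r+T}\Lambda_1(t,u)\dd t-2\Bigr)\ge\alpha.
\end{equation}
Take $R_0>R$ as in (i) with $\varepsilon=1/2$, and $T$ with $\delta T\ge2R_0+R+C_0+2$. At each visit to $[-R,R]$, there is then probability at least $\alpha/2$ that no further visit occurs more than $T$ later and before $t_1$. By the strong Markov property, the expected occupation time is at most $2T/\alpha$. If $t_1=\infty$, all occupation times are almost surely finite. Since $X$ is Lipschitz when finite, $|X_t|\to\infty$ and its sign is eventually constant.

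(iii) Choose $\delta>0$ with $\int_0^t\Lambda_1-\delta t\to\infty$. There are arbitrarily large $T$ at which this function attains its minimum over $[T,\infty)$. Condition \eqref{eq:rise} holds for $r=T$ and $t_1=\infty$. Combine \eqref{eq:push} on $[0,T]$ with (i).

The statements for $(-X,-\Lambda_0)$ follow in the same way, using $V^0$ and minimizers of $\gamma$.
\end{proof}

The next classification follows the familiar pattern of two-species persistence theory \cite{BL,HN}.

\begin{proposition}[Four regimes in a convergent environment]\label{prop:four}
Suppose that $m(t)\to m_\infty$ and $\gamma(t,\cdot)\to\gamma_\infty$ uniformly, as is the case when $f_t$ converges. Set
\[
\Lambda_1^\infty=\int_I\gamma_\infty(v,u)\,p_{m_\infty}(\mathrm dv),\qquad\Lambda_0^\infty=\int_I\gamma_\infty(v,u)\,p_u(\mathrm dv).
\]
An agent with $|u|<1$ and $0<s_0<1$ behaves as follows.
\begin{center}\normalfont
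\begin{tabular}{lll}
\toprule
\textbf{Regime}&\textbf{Rates}&\textbf{Behavior}\\
\midrule
1. Compromise&$\Lambda_0^\infty,\Lambda_1^\infty>0$&$s_t\to1$ almost surely\\
2. Stubbornness&$\Lambda_0^\infty,\Lambda_1^\infty<0$&$s_t\to0$ almost surely\\
3. Coexistence&$\Lambda_1^\infty<0<\Lambda_0^\infty$&$\limsup_{t\to\infty}\frac1t\int_0^t\E|X_r|\dd r<\infty$\\
4. Bistability&$\Lambda_0^\infty<0<\Lambda_1^\infty$&$s_t\to0$ or $1$ almost surely, each with positive probability\\
\bottomrule
\end{tabular}
\end{center}
For $i\in\{0,1\}$, almost surely on $\{s_t\to i\}$, we have $X_t/t\to\Lambda_i^\infty$.
\end{proposition}

\begin{proof}
By \eqref{eq:contr}, $\Lambda_i(t,u)\to\Lambda_i^\infty$. On $\{s_t\to i\}$, the difference between the targets of $V$ and $V^i$ tends to zero. Since $N_t/t\to0$ in Lemma~\ref{lem:couple}, we obtain $\frac1t\int_0^t|V-V^i|\to0$. Lemma~\ref{lem:avg} and \eqref{eq:forget} then give the last assertion. Regimes 1, 2 and 4 follow from it and from Lemma~\ref{lem:escape}(ii)--(iii).

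In Regime 3, choose $T$ with $T\min_i|\Lambda_i^\infty|\ge2L+3$. For large $r$ and $R$, \eqref{eq:contrint} and \eqref{eq:forget} give, on $\{X_r\ge R\}$,
\[
\E[X_{r+T}-X_r\mid V_r,X_r]\le\int_r^{r+T}\Lambda_1\dd t+2L+2LT\e^{LT-R}\le-1.
\]
Likewise, this conditional expectation is at least $1$ on $\{X_r\le-R\}$. The increments are bounded by $LT$, so $\E X_{r+T}^2-\E X_r^2\le C-2\E|X_r|$. Summing over consecutive intervals proves the claim. The bound is uniform for $u$ in compact sets on which the two strict inequalities hold.
\end{proof}

\section{Segregation in the quadratic model}\label{sec:quad}

We now return to the nonlinear problem, in which convergence of the environment has to be proved. The payoffs are those of \cite[Section~5.2]{APR}:
\begin{equation}\label{eq:J}
J=\begin{pmatrix}-b(v-v_*)^2&-b(v-v_*)^2-c_{CS}\\-a(v-u)^2-c_{SC}&-a(v-u)^2\end{pmatrix},\qquad a,b>0,\quad c_{CS},c_{SC}\ge0.
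\end{equation}
Let $c=c_{CS}+c_{SC}$, and let $\Sigma_v(t)$ be the opinion variance. The stubborn part of the population is described by
\[
\rho_t(\mathrm du)=\E[1-s_t;\,u\in\mathrm du]\le k(\mathrm du),\qquad M(t)=\rho_t(I).
\]
Integrating \eqref{eq:J} against $f_t$ and taking expectations in \eqref{eq:agent}, we find
\begin{align}
\gamma(t,v,u)&=a(v-u)^2-b(v-m)^2-(a-b)\varsigma(m)+\kappa(t),\label{eq:gamma}\\
\kappa(t)&:=c_{SC}-cM-b\Sigma_v+(a-b)\varsigma(m),\label{eq:kappa}\\
\dot m&=\int_I(u-m)\dd\rho_t.\label{eq:mdot}
\end{align}
The functions $m$, $M$ and $\kappa$ are bounded and Lipschitz in time. When $m$ is constant,
\begin{equation}\label{eq:frozen}
\Lambda_1=\kappa+a(u-m)^2,\qquad\Lambda_0=\kappa-b(u-m)^2+(a-b)(\varsigma(u)-\varsigma(m)).
\end{equation}
For $0\le\rho\le k$, we define the \emph{segregated profile}
\[
F[m,\rho]=p_m(\mathrm dv)\,\delta_1(\mathrm ds)\,(k-\rho)(\mathrm du)+p_u(\mathrm dv)\,\delta_0(\mathrm ds)\,\rho(\mathrm du).
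\]
It is a stationary solution whenever $\int(u-m)\dd\rho=0$. Replacing $\Sigma_v$ by $\int(v-m)^2\dd F[m,\rho]$ in \eqref{eq:kappa} gives
\[
\Psi(m,\rho)=c_{SC}+(a-2b)\varsigma(m)-\int_Iw(u,m)\,\rho(\mathrm du),\qquad w(u,m)=c+b\bigl[(u-m)^2+\varsigma(u)-\varsigma(m)\bigr].
\]

\paragraph{Hypotheses.}
In Sections~\ref{sec:average}--\ref{sec:conv} we assume that $k$ has no atoms and that one of the following holds:
\begin{itemize}
\item[(H1)] $a=b$ and $c_{SC}>b\max_I\varsigma$;
\item[(H2)] $D$ is even and nonincreasing on $[0,1]$, and $f_0$ is invariant under $(v,s,u)\mapsto(-v,s,-u)$.
\end{itemize}
By \eqref{eq:var}, the inequality in (H1) holds if $2c_{SC}>b\nu^2\|D\|_\infty^2$.

Under (H1), the gain $\gamma=\kappa+a(m-u)(2v-u-m)$ is affine in $v$. The mean $\tilde m$ of $q_t$ solves $\dot{\tilde m}=m-\tilde m$, and
\begin{equation}\label{eq:H1}
\Lambda_1=\kappa+a(u-m)^2+2a(m-u)(\tilde m-m),\qquad\Lambda_0=\kappa-a(u-m)^2.
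\end{equation}

Under (H2), uniqueness preserves the symmetry, so $m\equiv0$. Let $\psi(v)=2\nu^{-2}\int_0^vD^{-2}$ and $|u|<1$. By \eqref{eq:gibbs}, the law of $|v|$ under $p_u$ has density proportional to $\cosh(u\psi(|v|))$ with respect to its law under $p_0$. This density is nondecreasing, so the first law is stochastically larger. Integrating $D^2$ and $v^2$ gives $\varsigma(u)\le\varsigma(0)\le u^2+\varsigma(u)$, and by continuity this holds on $I$. Consequently,
\begin{equation}\label{eq:H2}
w(u,0)\ge0,\qquad\Lambda_1=\kappa+au^2,\qquad\Lambda_0=\kappa-b[u^2+\varsigma(u)-\varsigma(0)]-a[\varsigma(0)-\varsigma(u)]\le\kappa.
\end{equation}

\subsection{Segregation on time average}\label{sec:average}

We measure the amount of mixing by $\pi(t)=\E[s_t(1-s_t)]$. Since $\dot s=s(1-s)\gamma$,
\begin{equation}\label{eq:pi}
\E|\dot s_t|\le L\pi(t),\qquad|\dot\pi(t)|\le L\pi(t).
\end{equation}
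A bounded measurable function $\chi$ on $[0,\infty)$ is called \emph{negligible} if, for every $\varepsilon>0$, there is $C$ such that
\[
\int_r^t|\chi|\le\varepsilon(t-r)+C\qquad\text{for all }0\le r\le t.
\]
Bounded functions tending to zero are negligible, and so are sums of negligible functions. A sequence $t_n\to\infty$ is called \emph{quiet} if $\pi(t_n)\to0$.

\begin{lemma}[Mixed strategies are rare]\label{lem:rare}
The function $\pi$ is negligible. In particular, quiet sequences exist, and a bounded measurable function that tends to zero along every quiet sequence is negligible.
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the closure of the set of time translates of $(m,\kappa)$, for locally uniform convergence on $\mathbb R$. It is compact. Each of its elements defines an environment through \eqref{eq:gamma}, for which \eqref{eq:H1} or \eqref{eq:H2} holds. The translation flow and \eqref{eq:agent} define a time-homogeneous Markov process on the compact space $\mathcal E\times\Omega$. This process is Feller, by Lemma~\ref{lem:couple} and Gronwall's inequality in the variables $(V,s)$.

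If $\pi$ is not negligible, its averages over some intervals of diverging length are bounded below by a positive constant. Average the law of the process over these intervals and take a limit point $Q$. Then $Q$ is invariant and $Q(0<s<1)>0$. Since the environment is deterministic, the joint marginal of $Q$ in the environment and the conviction is a product $Q_{\mathcal E}\otimes k$, with $Q_{\mathcal E}$ invariant under translations.

By Birkhoff's theorem, the limits $\bar\Lambda_i=\lim_{t\to\infty}\frac1t\int_0^t\Lambda_i(r,u)\dd r$ exist $Q$-almost everywhere. We claim that $\bar\Lambda_1>\bar\Lambda_0$ almost everywhere. Under (H2) this follows from \eqref{eq:H2}. Under (H1), set $y=\tilde m-u$. Then $m-u=y+\dot y$, and \eqref{eq:H1} gives $\Lambda_1-\Lambda_0=2a(y^2+y\dot y)$. Therefore
\[
\bar\Lambda_1-\bar\Lambda_0=2a\lim_{t\to\infty}\frac1t\int_0^t(\tilde m(r)-u)^2\dd r.
\]
For each environment this vanishes for at most one $u$. Since $k$ has no atoms, the claim follows.

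Almost everywhere we thus have $|u|<1$, and either $\bar\Lambda_1>0$ or $\bar\Lambda_0<0$. By Lemma~\ref{lem:escape}(iii), the process started from $Q$ has $X_0$ finite and $|X_t|\to\infty$ with positive probability. This is impossible, because $\Prob(R<|X_t|<\infty)$ is independent of $t$ and tends to zero as $R\to\infty$.

Finally, suppose that $\chi\to0$ along quiet sequences. For each $\varepsilon>0$ there is $\varepsilon'>0$ such that $|\chi(t)|\le\varepsilon$ whenever $t\ge1/\varepsilon'$ and $\pi(t)\le\varepsilon'$. Thus $|\chi|\le\varepsilon+\|\chi\|_\infty\pi/\varepsilon'$ for large times, and $\chi$ is negligible.
\end{proof}

\begin{lemma}[Quasi-equilibrium at quiet times]\label{lem:quiet}
Along every quiet sequence,
\[
\dot m\to0,\qquad\Wass(f_t,F[m,\rho_t])\to0,\qquad\kappa-\Psi(m,\rho_t)\to0.
\]
In particular, $\dot m$ and $\kappa-\Psi(m,\rho_t)$ are negligible.
\end{lemma}

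\begin{proof}
By \eqref{eq:pi}, $\pi\to0$ uniformly on $[t_n-T,t_n]$ for every fixed $T$. The function $z=\dot m$ satisfies $|z|\le2M$ and $\dot z=-Mz-\E[\dot s(u-m)]$. Hence
\[
\frac{\mathrm d}{\mathrm dt}|z|\le-\frac{z^2}2+2L\pi.
\]
For large $n$, $|z|$ therefore decreases at rate at least $\varepsilon^2/4$ on this interval wherever $|z|\ge\varepsilon$. Taking $T=8/\varepsilon^2$ gives $|z(t_n)|\le\varepsilon$. The first limit follows, and it is uniform on $[t_n-T,t_n]$ for every $T$, since any sequence in these intervals is quiet.

Let $\hat s\in\{0,1\}$ be the endpoint nearest to $s_{t_n-T}$, and set $\hat\lambda=u+\hat s(m(t_n)-u)$. Uniformly on $[t_n-T,t_n]$, we have $\E|s_t-\hat s|\to0$ and $\E|\lambda_t-\hat\lambda|\to0$, where $\lambda_t$ is the target of $V$. Compare $V$ with a process of target $\hat\lambda$, started at time $t_n-T$ with conditional law $p_{\hat\lambda}$. By \eqref{eq:contr}, the upper limit of $\Wass(f_{t_n},F[m(t_n),\rho_{t_n}])$ is at most $2\e^{-T}$. This proves the second limit. Integrating $(v-m)^2$ proves the third.
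\end{proof}

Since $|\tilde m-m|(t)\le\int_0^t\e^{-(t-r)}|\dot m(r)|\dd r$, the function $\chi_0=4a|\tilde m-m|$ is negligible. Under either hypothesis we thus have
\begin{equation}\label{eq:bounds}
\Lambda_1(t,u)\ge\kappa(t)+a(u-m(t))^2-\chi_0(t),\qquad\Lambda_0(t,u)\le\kappa(t).
\end{equation}

\begin{lemma}[One-way switching]\label{lem:oneway}
Let $(t_n)$ be quiet and $t_n<t_n'\le\infty$. Let $U\subset I$ be a Borel set, $\delta>0$, and $\chi$ negligible. If $\Lambda_1\ge\delta-\chi$ on $[t_n,t_n')\times U$, then
\[
\sup_{t_n\le t<t_n'}(\rho_t-\rho_{t_n})_+(U)\to0.
\]
If $\Lambda_0\le-\delta+\chi$ there, the same holds for the negative part $(\rho_t-\rho_{t_n})_-$.
\end{lemma}

\begin{proof}
For $u\in U$, condition \eqref{eq:rise} holds with $\delta/2$ and a constant independent of $n$ and $u$. By Lemma~\ref{lem:escape}(i), for $R\ge R_0$,
\[
(\rho_t-\rho_{t_n})_+(U)\le\E[(s_{t_n}-s_t)_+;\,u\in U]\le\Prob(|X_{t_n}|\le2R)+\e^{-R}+\varepsilon.
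\]
The probability on the right tends to zero because $(t_n)$ is quiet. Let $n\to\infty$, then $R\to\infty$ and $\varepsilon\to0$. The second assertion is symmetric.
\end{proof}

\subsection{Exclusion of collective switching}

Under (H1) the mean opinion moves, and $\Psi$ need not vary monotonically as agents switch. The next three lemmas control this effect. All of them assume (H1). The first uses a small shift of the noise to bound fluctuations from below, in the manner of \cite{Chatterjee}.

\begin{lemma}[Spreading of the cumulative gain]\label{lem:spread}
Fix $\eta,R>0$. Suppose that $|u|\le1-\eta$, and that $|m|\le1-\eta$ and $|m-u|\ge\eta$ on $[r,r+T]$. Then $\Prob(|X_{r+T}|\le R)\to0$ as $T\to\infty$, uniformly in such $r,u$ and in the state at time $r$.
\end{lemma}

\begin{proof}
Take $r=0$ and $X_0$ finite. Reflecting $v,u,m$ and $D$ if necessary, we may assume $m-u\ge\eta$. Fix $\beta\in(0,1)$. Let $(V',X')$ solve \eqref{eq:agent} from the same state, with $W_t$ replaced by $W_t+\beta t/\sqrt T$. By the Cameron--Martin formula and Pinsker's inequality, the laws of $X_T$ and $X_T'$ differ by at most $\beta$ in total variation.

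With respect to $W$, the process $V'$ has target $\lambda'+\beta\nu D(V')/\sqrt T$, where $\lambda'=u+S(X')(m-u)$. The target in \eqref{eq:agent} is increasing in $X$, and $\gamma$ is increasing in $v$. Lemma~\ref{lem:couple} and Gronwall's inequality, applied to $\E(V-V')_++\E(X-X')_+$, give $V'\ge V$ and $X'\ge X$.

Set $Y=\int_0^T(V'-V)\dd t$. Subtracting the equations yields
\begin{equation}\label{eq:Y}
X_T'-X_T\ge2a\eta Y,\qquad Y\ge\frac{\beta\nu}{\sqrt T}\int_0^TD(V_t')\dd t-2+N_T,
\end{equation}
where $N=\nu\int(D(V')-D(V))\dd W$ satisfies $\langle N\rangle_T\le CY$.

For $T\ge1$, the drift of $(V')^2$ is at most $-\eta+C_\eta D(V')$. Indeed, since $|\lambda'|\le1-\eta$, it is at most $-\eta$ near $\pm1$, and $D$ is bounded below elsewhere. It\^o's formula then shows that $C_\eta\int_0^TD(V')\dd t\ge\eta T/2$ with probability tending to one. Moreover, stopping $N$ when its quadratic variation exceeds $Cy$ gives $\Prob(Y\le y,\,|N_T|\ge z)\le Cy/z^2$. By \eqref{eq:Y}, $Y\to\infty$ in probability, uniformly. Therefore
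\[
\Prob(X_T\le R)\le\Prob(X_T'\le R)+\beta\le\Prob(X_T<-R)+\Prob(X_T'-X_T\le2R)+\beta,
\]
and the middle term on the right tends to zero. Since $\beta$ is arbitrary, the lemma follows.
\end{proof}

\begin{lemma}[Propagation of quiet times]\label{lem:prop}
Let $(t_n)$ be quiet, $t_n\le t_n'<\infty$ and $\delta,\mu>0$. If $|\kappa|\ge\delta$ and $M\ge\mu$ on $[t_n,t_n']$, then $(t_n')$ is quiet.
\end{lemma}

\begin{proof}
It suffices to argue along subsequences. If $t_n'-t_n$ is bounded, the claim follows from \eqref{eq:pi}. Assume that $t_n'-t_n\to\infty$, and set $H(t)=\int u\dd\rho_t$. Along a subsequence, $(m,M,H)(t_n'+\cdot)$ converges locally uniformly on $(-\infty,0]$ to some $(m^*,M^*,H^*)$.

We first show that $m^*$ has a limit at $-\infty$. In the definitions of $M$ and $H$, truncate $X$ at $\pm R$ and discard the agents with $|u|>1-\eta$. This changes the two functions by at most $\e^{-R}+k(|u|>1-\eta)$, which can be made arbitrarily small. Since $\kappa$ has constant sign on $[t_n,t_n']$, \eqref{eq:bounds} allows us to apply Lemma~\ref{lem:escape}(ii). It bounds the total variation of the modified functions on $[t_n,t_n']$, independently of $n$.

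Thus $M^*$ and $H^*$ make only finitely many oscillations of any given size, and have limits at $-\infty$. The function $m^*$ is bounded and solves $\dot m^*=H^*-M^*m^*$ with $M^*\ge\mu$. By variation of constants, it tends to $\ell=H^*(-\infty)/M^*(-\infty)$ at $-\infty$. If $k(|u|>1-\eta)\le\mu/2$, then $M-|H|\ge\eta\mu/2$ on $[t_n,t_n']$. Hence $|\ell|<1$.

Now fix $u\in(-1,1)\setminus\{\ell\}$. There are $\eta,A>0$ such that, for every $T$ and all large $n$, the assumptions of Lemma~\ref{lem:spread} hold on $[t_n'-A-T,\,t_n'-A]$. It follows that, for every $R$,
\[
\Prob(|X_{t_n'}|\le R\mid u)\le\Prob(|X_{t_n'-A}|\le R+LA\mid u)\to0.
\]
Since $k$ has no atoms, dominated convergence gives $\pi(t_n')\to0$.
\end{proof}

\begin{lemma}[Confinement of the mean opinion]\label{lem:trap}
Let $(t_n)$ be quiet, with $M(t_n)\ge3\mu>0$ and $m(t_n)\to m_*$. Let $\eta>0$ be such that $B=[m_*-2\eta,m_*+2\eta]$ satisfies $k(B)\le\mu/2$. Suppose that $|\kappa|\le a\eta^2/2+\chi$ on $[t_n,t_n')$, with $\chi$ negligible and $t_n<t_n'\le\infty$. Then $|m-m_*|\le\eta$ on $[t_n,t_n')$ for large $n$, and
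\[
\sup_{t_n\le t<t_n'}|\rho_t-\rho_{t_n}|(I\setminus B)\to0.
\]
\end{lemma}

\begin{proof}
Let $t_n''$ be the first time after $t_n$ at which $|m-m_*|=\eta$, or $t_n'$ if this is smaller. By \eqref{eq:H1}, on $[t_n,t_n'')\times(I\setminus B)$ we have
\[
\Lambda_1\ge a\eta^2/2-\chi-\chi_0,\qquad\Lambda_0\le-a\eta^2/2+\chi.
\]
Lemma~\ref{lem:oneway} gives the second assertion up to time $t_n''$. By Lemma~\ref{lem:quiet} and \eqref{eq:mdot}, $\int(u-m_*)\dd\rho_{t_n}\to0$.

Suppose that $t_n''<t_n'$. Since $|\rho_t-\rho_{t_n}|\le k$, for large $n$ we have
\[
\Bigl|\int(u-m_*)\dd\rho_{t_n''}\Bigr|\le2\eta\,k(B)+o(1)<2\mu\eta\le M(t_n'')\,\eta.
\]
Thus $\dot m=\int(u-m_*)\dd\rho_t-M(m-m_*)$ points strictly towards $m_*$ at time $t_n''$. This is impossible at a first exit time.
\end{proof}

\subsection{Convergence of the projective flow}\label{sec:conv}

\begin{theorem}[Global segregation]\label{thm:seg}
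Let $f$ solve \eqref{eq:VFP} with $\theta=(1,0)$ and the payoffs \eqref{eq:J}. Assume \emph{(A2)}, that $k$ has no atoms, and that \emph{(H1)} or \emph{(H2)} holds. Then, at any ratio of the time scales,
\[
s_t\to s_\infty\in\{0,1\}\qquad\text{almost surely}.
\]
With $\rho_\infty(\mathrm du)=\Prob(s_\infty=0,\,u\in\mathrm du)$, we have $\Wass(f_t,F[m(t),\rho_\infty])\to0$. Under \emph{(H2)}, $m\equiv m_\infty:=0$. Under \emph{(H1)}, if $\rho_\infty\ne0$, then
\[
m(t)\to m_\infty:=\frac1{\rho_\infty(I)}\int_Iu\dd\rho_\infty.
\]
In these two cases, $f_t$ converges to the stationary state $F[m_\infty,\rho_\infty]$.
\end{theorem}

\begin{proof}
\noindent\textit{Step 1: Reduction to three alternatives.}
We show below that one of the following holds, for some $\delta>0$ and some negligible $\chi$:
\[
(+)\ \ \kappa\ge\delta-\chi;\qquad(-)\ \ \kappa\le-\delta+\chi;\qquad(0)\ \ \kappa\text{ is negligible and }m\text{ converges}.
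\]
It suffices to verify the inequalities for large times. By \eqref{eq:bounds}, Lemma~\ref{lem:escape}(ii) then applies on $[0,\infty)$ to every $|u|<1$, except for $u=\lim m$ in case $(0)$. Since $k$ has no atoms, $s_t\to s_\infty\in\{0,1\}$ almost surely.

It follows that $\rho_t\to\rho_\infty$ in total variation, and that every sequence $t_n\to\infty$ is quiet. Lemma~\ref{lem:quiet} and \eqref{eq:mdot} give the remaining assertions.

\medskip
\noindent\textit{Step 2: The symmetric case.}
Assume (H2). If $\kappa\to0$ along every quiet sequence, then $(0)$ holds by Lemma~\ref{lem:rare}. Suppose instead that $\kappa(t_n)\ge2\delta>0$ along a quiet sequence. Then $\Psi(0,\rho_{t_n})\ge2\delta-o(1)$. Let $t_n'\le\infty$ be the first later time at which $\Psi(0,\rho_t)=\delta$.

By Lemma~\ref{lem:quiet} and \eqref{eq:bounds}, Lemma~\ref{lem:oneway} applies on $[t_n,t_n')$ with $U=I$. Since $w(u,0)\ge0$, it gives $\Psi(0,\rho_t)\ge2\delta-o(1)$ uniformly on this interval. Hence $t_n'=\infty$ for large $n$, and $(+)$ holds. A quiet sequence with $\kappa(t_n)\le-2\delta$ gives $(-)$ in the same way.

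\medskip
\noindent\textit{Step 3: Equal weights and few stubborn agents.}
Assume (H1) from now on. Since $c_{SC}>b\max\varsigma$, there are $\mu,\delta_0>0$ such that $\Psi(m,\rho)\ge\delta_0$ whenever $\rho(I)\le4\mu$.

Suppose that $M(t_n)\le3\mu$ along a quiet sequence, and let $t_n'$ be the first later time at which $M=4\mu$. As in Step~2, Lemma~\ref{lem:oneway} gives $M\le3\mu+o(1)$ on $[t_n,t_n')$. Thus $t_n'=\infty$ for large $n$, and $(+)$ holds. We may therefore assume that
\begin{equation}\label{eq:mass}
M(t_n)>3\mu\quad\text{for all large $n$, along every quiet sequence.}
\end{equation}

\medskip
\noindent\textit{Step 4: The critical case.}
Suppose that $\kappa\to0$ along every quiet sequence, so that $\kappa$ is negligible. Choose a quiet sequence with $m(t_n)\to m_*$. Lemma~\ref{lem:trap} applies with $t_n'=\infty$ and every small $\eta$. Hence $m(t)\to m_*$, and $(0)$ holds.

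\medskip
\noindent\textit{Step 5: The remaining case.}
Let $C$ be such that $\Psi$ is $C$-Lipschitz in $m$ and $|w(u,m)-c|\le C|u-m|$. Since $c>0$ and $k$ has no atoms, we can fix $\eta>0$ with
\[
C\eta(3+1/\mu)\le c,\qquad\sup_xk([x-2\eta,x+2\eta])\le\mu/2.
\]
Outside the case of Step~4, there are $\delta\in(0,a\eta^2/4]$ and a quiet sequence with $|\kappa(t_n)|>2\delta$. Let $t_n'$ be the first later time at which $|\kappa|=\delta$ or $M=2\mu$. If some $t_n'$ is infinite, then $(+)$ or $(-)$ holds. We assume that all are finite and derive a contradiction.

By Lemma~\ref{lem:prop}, every sequence chosen in $[t_n,t_n']$ is quiet. In view of \eqref{eq:mass}, $|\kappa(t_n')|=\delta$ for large $n$. Replace $t_n$ by the last time before $t_n'$ at which $|\kappa|=2\delta$. The new sequence is quiet, and $\delta\le|\kappa|\le2\delta$ on $[t_n,t_n']$. Along a subsequence, $\kappa$ has a fixed sign $\iota\in\{\pm1\}$ on these intervals and $m(t_n)\to m_*$.

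Write $(m,\rho)$ and $(m',\rho')$ for the values at $t_n$ and $t_n'$. Lemma~\ref{lem:oneway} with $U=I$, together with Lemma~\ref{lem:trap}, gives
\[
\iota(\rho-\rho')=\zeta_n+o(1)\quad\text{in total variation},
\]
where $\zeta_n$ is a nonnegative measure supported in $[m_*-2\eta,m_*+2\eta]$. On this set, $|u-m|\le3\eta$. Since $\dot m\to0$ at both endpoints, \eqref{eq:mdot} yields
\[
\rho'(I)\,(m'-m)=\int(u-m)\dd(\rho'-\rho)+o(1).
\]
With \eqref{eq:mass}, this gives $|m'-m|\le(\eta/\mu)\,\zeta_n(I)+o(1)$. Consequently,
\begin{align*}
\iota\bigl[\Psi(m',\rho')-\Psi(m,\rho)\bigr]&\ge\int w(u,m)\dd\zeta_n-C|m'-m|-o(1)\\
&\ge\bigl(c-3C\eta-C\eta/\mu\bigr)\zeta_n(I)-o(1)\ge-o(1).
\end{align*}
By Lemma~\ref{lem:quiet}, the left-hand side equals $|\kappa(t_n')|-|\kappa(t_n)|+o(1)=-\delta+o(1)$. This is the desired contradiction.
\end{proof}

\begin{corollary}[Conviction thresholds]\label{cor:threshold}
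Under the assumptions of Theorem~\ref{thm:seg}, let $a=b$, and suppose that \emph{(H2)} holds or $\rho_\infty\ne0$. Set $\kappa_\infty=\Psi(m_\infty,\rho_\infty)$ and $r_\infty=\sqrt{|\kappa_\infty|/a}$. Consider an agent with $|u|<1$ and $0<s_0<1$.
\begin{itemize}
\item[(i)] If $|u-m_\infty|<r_\infty$, then almost surely $s_\infty=1$ when $\kappa_\infty>0$, and $s_\infty=0$ when $\kappa_\infty<0$.
\item[(ii)] If $|u-m_\infty|>r_\infty$, then both limits have positive probability.
\end{itemize}
\end{corollary}

\begin{proof}
The solution converges, so Proposition~\ref{prop:four} applies. By \eqref{eq:frozen}, $\Lambda_1^\infty=\kappa_\infty+a(u-m_\infty)^2$ and $\Lambda_0^\infty=\kappa_\infty-a(u-m_\infty)^2$.
\end{proof}

\begin{remark}[Comparison with the simulations]
Test~6 of \cite{APR} uses $a=b=1$, $D=1-v^2$, $\nu\le1/4$, $c_{SC}\ge0.05$ and an absolutely continuous $k$. By \eqref{eq:var}, $\max\varsigma\le1/32$, so (H1) holds. For these parameters and convictions, Theorem~\ref{thm:seg} proves segregation for \eqref{eq:VFP} from any initial opinions and strategies. In Case~A of that test $\kappa$ is negative at the final time, and the compromisers have convictions far from the mean, in agreement with Corollary~\ref{cor:threshold}.
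\end{remark}

\subsection{Mixed stationary states for unequal weights}

\begin{proposition}[Failure of segregation]\label{prop:mixed}
Assume \emph{(A2)}, and let $a,b>0$ with $a\ne b$. For every sufficiently large $c_{SC}$ there is $c_{CS}\ge0$ such that \eqref{eq:VFP}, with the payoffs \eqref{eq:J}, has a stationary solution $f$ with an absolutely continuous conviction marginal and $f(0<s<1)>0$.
\end{proposition}

\begin{proof}
The function $\varsigma$ is Lipschitz and nonconstant, so $\varsigma'(m)$ exists and is nonzero at some $m\in(-1,1)$. In a constant environment $(m,\kappa)$, formula \eqref{eq:frozen} gives
\[
\Lambda_0-\Lambda_1=(a-b)(\varsigma(u)-\varsigma(m))-(a+b)(u-m)^2.
\]
This is positive for $u$ close to $m$ on one side. We can therefore choose the constant $\kappa$ and a nondegenerate compact interval $U\subset(-1,1)$ so that $\Lambda_1<0<\Lambda_0$ on $U$.

Run \eqref{eq:agent} in this environment, with $V_0=X_0=0$ and $u$ uniform on $U$. By the Feller property, a limit point $Q$ of the time-averaged laws is invariant. Its conviction marginal is uniform on $U$. By the bound of Regime~3 in Proposition~\ref{prop:four}, $Q(0<s<1)=1$.

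For small $\varepsilon>0$, the number $(m-\varepsilon\int v\dd Q)/(1-\varepsilon)$ lies in $(-1,1)$. Choose an absolutely continuous probability measure $k_0$ on $I$ with this mean, and set
\[
f=\varepsilon Q+(1-\varepsilon)\,p_u(\mathrm dv)\,\delta_0(\mathrm ds)\,k_0(\mathrm du).
\]
This measure is invariant in the constant environment, has mean opinion $m$, and satisfies $0<M<1$. It solves the nonlinear equation as soon as \eqref{eq:kappa} holds, that is,
\[
c_{CS}M=c_{SC}(1-M)-b\Sigma_v+(a-b)\varsigma(m)-\kappa.
\]
The construction of $f$ did not involve the friction costs. For every large $c_{SC}$, this identity defines a nonnegative $c_{CS}$.
\end{proof}

\begin{remark}[Stationary states with nonzero flux]
The candidate states of \cite[Section~5.2]{APR} are obtained by requiring both fluxes to vanish. The states above fall outside that class. Indeed, if $\gamma=0$ held $Q$-almost everywhere, the stationary opinion process would stay in the zero set of a quadratic polynomial. It would then be constant, which Lemma~\ref{lem:steer} excludes.
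\end{remark}

\section{Conclusions}\label{sec:concl}

Under (A1)--(A2), the projective representation of \cite{APR} extends to state-dependent payoffs once the cumulative gains are allowed to be random. It remains deterministic for all data exactly when the relative payoffs ignore the agent's own opinion. For the quadratic two-strategy model with non-atomic convictions, the flow converges to pure strategies under (H1) or (H2), whereas unequal weights can sustain mixed stationary states.

Several questions remain open. We do not know whether the lower bound on $c_{SC}$ in (H1) is necessary. Under (H1), we have not proved convergence of the mean opinion when no stubborn agents survive. The proof of segregation uses compactness and gives no rate. Finally, the global dynamics for $a\ne b$ and nonsymmetric data is not determined here, and by Proposition~\ref{prop:mixed} its description must include states that are not segregated.

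\end{document}
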